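\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\N}{\mathbb N}
\newcommand{\lang}{\mathcal L}
\newcommand{\B}{\mathcal B}
\newcommand{\Z}{\mathcal Z}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\proj}{{\upharpoonright_!}}
\newcommand{\up}{{\uparrow}}
\newcommand{\cut}[1]{\mathbf{#1}}
\newcommand{\f}[1]{\mathit{#1}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\EXPSPACE}{\textsc{Expspace}}

\begin{document}
\title{Asynchronous Knowledge: Solving the Circular Semantics of Asynchronous Announcements}
\author{Claude}
\date{Autonomous unpublished manuscript}
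\maketitle

\begin{abstract}
In asynchronous announcement logic, truthful messages are broadcast and each agent receives them in order, at her own pace. If agents allow for messages they have not yet received, the truth clauses become circular: knowledge depends on which messages can be truthfully sent, and messages may be about knowledge. Earlier work avoided the circle by restricting the models or the messages, or by replacing knowledge with belief. We study the clauses for the full language, on $\mathcal S5$ models with at least two agents. Their solutions correspond to the fixed points of an operator on Boolean algebras of sets of states. If all information sets are finite, there is exactly one bisimulation-invariant solution, and it has a non-circular definition. A countable model with one infinite information set and infinitely many atoms has no solution at all.

For the invariant solution on finite models, model checking is \EXPSPACE-complete, and it is hard already on a model with one state. Satisfiability is undecidable however one chooses among solutions, and the validities of finite models are not recursively enumerable.
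\end{abstract}

\section{Introduction}

What does an agent know when others may already have read messages that have not yet reached her? In distributed computing, she knows what is true in all runs compatible with her local view \cite{HM90}. These include runs in which other agents are far ahead of her. In public announcement logic \cite{Plaza}, a message is a formula, possibly about knowledge, that must be true when it is sent. Each idea is unproblematic by itself. Together they produce a circle.

Suppose that Anne ($a$) and Bill ($b$) are both uncertain about $p$, and that Anne has received nothing. She does not know that Bill is uncertain, since the value of $p$ may have been announced and he may have read it. More generally, to decide whether Anne knows $\phi$ we have to inspect every sequence of truthful messages that Bill may have read. One candidate is the message ``Anne knows $\phi$.'' Whether it is truthful is the question we started with. A finite model does not make the problem finite, because messages can also report on delivery, as in ``Anne has two unread messages.'' Even with a single state, a sequence of messages can carry an unbounded amount of such information.

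Knight, Maubert and Schwarzentruber \cite{KMS} identified this circularity. They gave a semantics in two cases: when the initial model is a finite tree, and when all announcements belong to an existential fragment. Reflexive models are not such trees, and the existential fragment cannot say that an agent knows something. Balbiani, van Ditmarsch and Fern\'andez Gonz\'alez \cite{AA} kept the full language and let agents disregard unreceived messages. This yields a well-founded and decidable logic $AA$ of \emph{belief}. In \cite[Section~5.2]{AA} they write down the clause for knowledge, leave open whether it can be given a meaning, and suggest that the resulting logic may be undecidable. The later work \cite{AAA,BDL} also uses belief.

We treat the clauses for knowledge as equations and ask for their solutions. We assume throughout that the models are $\mathcal S5$ models, that there are at least two agents, and that every true formula may be announced. The results are as follows.
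\begin{enumerate}
\item On every model, a solution is determined by the algebra of sets of states that it defines before anything is sent. The algebras that arise are the fixed points of an explicit operator (Theorem~\ref{thm.algebra}).
\item If all information sets are finite, there is exactly one bisimulation-invariant solution. If moreover no two states are bisimilar, there is no other solution (Theorem~\ref{thm.exist}).
\item Both hypotheses are needed. A countable model with infinitely many atoms has no solution (Theorem~\ref{thm.none}), and a model with three states and three agents has more than one (Proposition~\ref{prop.two}).
\item Model checking for the invariant solution on finite models is \EXPSPACE-complete (Theorem~\ref{thm.mc}).
\item Satisfiability is undecidable for every choice of solutions (Theorem~\ref{thm.sat}).
\end{enumerate}
The first three results rest on the observation that information about delivery can serve as memory. By announcing a formula and then measuring how far another agent may lag behind, one can find out what was true earlier. Hence the same distinctions between states can be made after every history, and the circle reduces to one equation. The decision procedure needs a different idea. It replaces an arbitrarily long sequence of announcements by its effect on exponentially many selected positions.

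\medskip

Section~\ref{sec.syntax} gives the syntax. Section~\ref{sec.semantics} gives the circular clauses and a family of non-circular semantics. Section~\ref{sec.solutions} determines the solutions. Sections~\ref{sec.mc} and~\ref{sec.sat} treat model checking and satisfiability. Section~\ref{sec.comparison} compares the results with other semantics and refutes a conjecture of \cite{AA} on knowledge of ignorance. Two longer proofs are in the Appendix.

\section{Syntax}\label{sec.syntax}

\subsection{Language of asynchronous knowledge}

Fix a countably infinite set $P=\{p_0,p_1,\dots\}$ of atoms and a finite set $A$ of agents with $|A|\geq2$.

\begin{definition}[Language]
The language $\lang$ is given by
\[\phi::=p\mid\bot\mid\neg\phi\mid(\phi\vee\phi)\mid K_a\phi\mid[\phi]\phi\mid[a]\phi .\]
The size $|\phi|$ is the number of nodes of the syntax tree of $\phi$.
\end{definition}
The modality $[\phi]$ stands for sending $\phi$, and $[a]$ for agent $a$ receiving her next message. The duals are $\dia\phi$, $\dia a$ and $\hat K_a$, and we use hats for other duals as well. For a word $\alpha$ over $A\cup\lang$, $\dia\alpha$ is the corresponding sequence of diamonds. We write $\dia A$ for $\dia{a_1\dots a_m}$, where $a_1,\dots,a_m$ lists the agents. We abbreviate:
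\[\begin{array}{lll@{\qquad}lll}
B_a\phi&:=&K_a([a]\bot\to\phi) & \f{all}&:=&\bigwedge_{a\in A}[a]\bot\\[2pt]
S_a\phi&:=&K_a(\f{all}\to\phi) & \f{lag}_a^k&:=&\dia{a^k}[a]\bot
\end{array}\]
Thus $\f{all}$ says that everybody has read everything, and $\f{lag}_a^k$ says that $a$ has exactly $k$ unread messages. The operator $B_a$ will be the belief operator of \cite{AA}, and $S_a$ will be ordinary synchronous knowledge.

\subsection{Histories and cuts}

A \emph{history} is a word $\alpha$ over $A\cup\lang$ in which no prefix contains more occurrences of some agent than occurrences of formulas. We write $\alpha\proj$ for its sequence of formulas, $|\alpha|_!$ for their number, and $|\alpha|_a$ for the number of occurrences of $a$. For any sequence $\sigma$, $\sigma_{\le i}$ is its prefix of length $i$. Every sequence counts as an extension of itself. We put $\alpha\equiv_a\beta$ if $(\alpha\proj)_{\le|\alpha|_a}=(\beta\proj)_{\le|\beta|_a}$, that is, if $a$ has received the same messages in both.

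A \emph{cut} is a function $c:A\to\N$. Cuts are ordered pointwise, $\cut n$ is the cut with constant value $n$, and $c+a$ is $c$ with $c(a)$ increased by one. The cut of a history $\alpha$ is given by $f^\alpha(a)=|\alpha|_a$.

\section{Semantics}\label{sec.semantics}

\subsection{The circular clauses}

A \emph{model} $M=(W,\sim,V)$ consists of a nonempty set $W$, an equivalence relation $\sim_a$ for each agent, and a valuation $V:P\to\mathcal P(W)$. The classes $[s]_a$ of $\sim_a$ are the \emph{information sets}. A model is \emph{image-finite} if they are all finite. For bisimulations and bounded morphisms see \cite{BRV}. The following clauses are those of \cite[Section~5.2]{AA}.

\begin{definition}[Solution]\label{def.solution}
A \emph{solution} on $M$ is a pair of relations $(\bowtie,\models)$ that satisfies the following clauses and the usual ones for $\bot$, $\neg$ and $\vee$.
\[\begin{array}{lcl}
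s\bowtie\epsilon&&\text{always}\\
s\bowtie\alpha a&\text{iff}&s\bowtie\alpha\text{ and }|\alpha|_a<|\alpha|_!\\
s\bowtie\alpha\phi&\text{iff}&s\bowtie\alpha\text{ and }s,\alpha\models\phi\\[3pt]
s,\alpha\models p&\text{iff}&s\in V(p)\\
s,\alpha\models[a]\phi&\text{iff}&|\alpha|_a<|\alpha|_!\text{ implies }s,\alpha a\models\phi\\
s,\alpha\models[\phi]\psi&\text{iff}&s,\alpha\models\phi\text{ implies }s,\alpha\phi\models\psi\\
s,\alpha\models K_a\phi&\text{iff}&t,\beta\models\phi\text{ whenever }s\sim_at,\ \alpha\equiv_a\beta\text{ and }t\bowtie\beta
\end{array}\]
It is \emph{invariant} if bisimilar states of $M$ satisfy the same formulas at the empty history.
\end{definition}

\subsection{Interpretations}

As in \cite{KMS}, it is convenient to work with cuts. For a set $X$ of pairs of a state and a cut, let
\[\up_nX=\{(s,d)\mid d\le\cut n\text{ and }(s,c)\in X\text{ for some }c\le d\}.\]
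We first isolate the properties of a solution that most of our lemmas need.

\begin{definition}[Interpretation]\label{def.int}
An \emph{interpretation} on $M$ consists of a set $C(\sigma)$ for each finite sequence $\sigma$ of formulas, and of a relation $s,\sigma,c\models\phi$ for $(s,c)\in C(\sigma)$. Such triples $(s,\sigma,c)$ are called \emph{points}. Let $\sem\phi_\sigma=\{(s,c)\in C(\sigma)\mid s,\sigma,c\models\phi\}$. We require that
\[C(\epsilon)=W\times\{\cut0\},\qquad C(\sigma\phi)=\up_{|\sigma|+1}\sem\phi_\sigma ,\]
that atoms and Boolean connectives have their usual clauses, that
\[\begin{array}{lcl}
s,\sigma,c\models[a]\phi&\text{iff}&c(a)<|\sigma|\text{ implies }s,\sigma,c+a\models\phi,\\
s,\sigma,c\models[\phi]\psi&\text{iff}&s,\sigma,c\models\phi\text{ implies }s,\sigma\phi,c\models\psi,
\end{array}\]
and that the following two conditions hold.
\begin{description}
\item[(Loc)] The truth of $K_a\phi$ at $(s,\sigma,c)$ depends only on $[s]_a$ and $\sigma_{\le c(a)}$.
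\item[(Bel)] $B_a\phi$ holds at $(s,\sigma,c)$ iff $\phi$ holds at all points $(t,\sigma_{\le c(a)},d)$ with $t\sim_as$ and $d(a)=c(a)$.
\end{description}
\end{definition}
We say that $\phi$ is \emph{initially true} at $s$ if $s,\epsilon,\cut0\models\phi$. A point is \emph{complete} if it satisfies $\f{all}$. At initial points, $B_a$ and $S_a$ are the usual Kripke boxes. In every interpretation, induction on $|\sigma|$ gives the following two facts.
\begin{description}
\item[(H)] $(s,c)\in C(\sigma)$ iff $\dia\alpha\top$ is initially true at $s$ for some history $\alpha$ with $\alpha\proj=\sigma$ and $f^\alpha=c$.
\item[(P)] If $(s,\sigma,c)$ is a point and $1\le k\le|\sigma|$, then $(s,\sigma_{\le k},\cut{k-1})$ and $(s,\sigma_{\le k},\cut k)$ are points.
\end{description}
The intended clause for knowledge, which implies (Loc) and (Bel), is this.
\begin{description}
\item[(Know)] $K_a\phi$ holds at $(s,\sigma,c)$ iff $\phi$ holds at all points $(t,\tau,d)$ such that $t\sim_as$, $d(a)=c(a)$, and $\tau$ extends $\sigma_{\le c(a)}$.
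\end{description}

\begin{lemma}\label{lem.cuts}
Solutions correspond bijectively to interpretations satisfying (Know), in such a way that for $s\bowtie\alpha$ we have $s,\alpha\models\phi$ iff $s,\alpha\proj,f^\alpha\models\phi$.
\end{lemma}
\begin{proof}
In a solution, truth at $(s,\alpha)$ depends only on $s$, $\alpha\proj$ and $f^\alpha$, by induction on formulas. Let $C(\sigma)=\{(s,f^\alpha)\mid s\bowtie\alpha,\ \alpha\proj=\sigma\}$. A history with announcements $\sigma\phi$ consists of a history with announcements $\sigma$, then $\phi$, then receptions. This gives the equation for $C(\sigma\phi)$. The other clauses translate directly.

Conversely, given an interpretation satisfying (Know), let $s\bowtie\alpha$ mean that $\dia\alpha\top$ is initially true at $s$. The clauses for $\models$ in Definition~\ref{def.solution} define a satisfaction relation from $\bowtie$. The equivalence in the statement follows by induction on $\phi$, using (H) for $K_a$. It implies the clauses for $\bowtie$. The two constructions are mutually inverse.
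\end{proof}
From now on we identify the two notions.

\subsection{A semantics without circularity}

We now replace messages by their contents. A \emph{trace} is a finite sequence of sets, defined together with $C$ as follows. The empty sequence is a trace, with $C(\epsilon)=W\times\{\cut0\}$. If $x$ is a trace and $X\subseteq C(x)$, then $xX$ is a trace, with $C(xX)=\up_{|x|+1}X$. We again call $(s,x,c)$ a point if $(s,c)\in C(x)$.

By an \emph{algebra} we mean a Boolean algebra $\B$ of subsets of $W$. A subset of $C(x)$ is \emph{$\B$-measurable} if it has the form $C(x)\cap\bigcup_c(U_c\times\{c\})$ with all $U_c\in\B$. We use the same term for subsets of $C(\sigma)$. A \emph{$\B$-extension} of $x$ is obtained by successively appending zero or more $\B$-measurable sets.

\begin{definition}[Semantics over an algebra]
The relation $s,x,c\models_\B\phi$ is defined by recursion on $\phi$. Atoms, Boolean connectives and $[a]$ are treated as before. With $\sem\phi_x=\{(s,c)\in C(x)\mid s,x,c\models_\B\phi\}$, we put
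\[\begin{array}{lcl}
s,x,c\models_\B[\phi]\psi&\text{iff}&s,x,c\models_\B\phi\text{ implies }s,x\sem\phi_x,c\models_\B\psi,\\
s,x,c\models_\B K_a\phi&\text{iff}&t,y,d\models_\B\phi\text{ for all points }(t,y,d)\text{ such that }t\sim_as,\\
&&d(a)=c(a),\text{ and $y$ is a $\B$-extension of }x_{\le c(a)}.
\end{array}\]
\end{definition}
Each sequence $\sigma$ of formulas has a trace $\overline\sigma$, given by $\overline\epsilon=\epsilon$ and $\overline{\sigma\phi}=\overline\sigma\sem\phi_{\overline\sigma}$. Evaluating at $\overline\sigma$ defines an interpretation $I_\B$. It satisfies (Loc) and (Bel), but it need not satisfy (Know).

Let $\Z$ be the algebra of all sets of states that are closed under bisimilarity. We call $I_\Z$ the \emph{canonical interpretation}. In it, a pending message may convey any information about the bisimulation type of the state and about who has read how much.

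\begin{lemma}\label{lem.morphism}
Let $\pi:M\to M'$ be a bounded morphism with respect to the atoms in $\phi$. Let $\B'$ be an algebra on $M'$, and let $\B=\{\pi^{-1}U\mid U\in\B'\}$. For a trace $x$ of $M'$, let $\pi^{-1}x$ be its letterwise preimage. Then
\[s,\pi^{-1}x,c\models_\B\phi\quad\text{iff}\quad\pi(s),x,c\models_{\B'}\phi .\]
\end{lemma}
\begin{proof}
Preimages commute with $\up_n$. So $\pi^{-1}x$ is a trace, $C(\pi^{-1}x)=\pi^{-1}C(x)$, and $\pi^{-1}$ maps the $\B'$-extensions of $x$ onto the $\B$-extensions of $\pi^{-1}x$. Now use induction on $\phi$. For $K_a$, note that $\pi$ maps $[s]_a$ onto $[\pi(s)]_a$. For $[\chi]\psi$, the induction hypothesis gives $\sem\chi_{\pi^{-1}x}=\pi^{-1}\sem\chi_x$.
\end{proof}

\begin{corollary}\label{cor.bisim}
In the canonical interpretations, the same formulas are initially true at bisimilar states, also when these states belong to different models.
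\end{corollary}
\begin{proof}
Map both models into the bisimulation contraction of their disjoint union, and take for $\B'$ its power set.
\end{proof}

\subsection{Two derived operators}\label{sec.derived}

At a complete point, $S_a$ quantifies over the complete points with the same sequence of announcements and an $a$-indistinguishable state. It is therefore the Kripke box of the submodel of surviving states. We can also quantify over a single synchronous announcement. Let
\[\Diamond_a\phi:=\hat K_a\dia A(\f{all}\wedge\phi),\qquad\Box_a\phi:=\neg\Diamond_a\neg\phi .\]
Let $|x|=n$. Among the points $(t,y,d)$ with $d(a)=n$, the formula $\dia A\f{all}$ selects those with $|y|=n+1$ and $d=\cut n$. Hence $s,x,\cut n\models_\B\Diamond_a\phi$ iff $t,xX,\cut{n+1}\models_\B\phi$ for some $\B$-measurable $X\subseteq C(x)$ and some $t\sim_as$ that occurs in $X$. In a solution the same holds with an announced formula in place of $X$.

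\section{Solutions}\label{sec.solutions}

\subsection{Recovering the past}

Fix an interpretation $I$. Let $\Def(I)$ be the algebra of the sets $\{s\mid s,\epsilon,\cut0\models\phi\}$ with $\phi\in\lang$. Our aim is to show that $\Def(I)$ determines what can be said after any sequence of announcements.

Write $(s,\sigma,c)\leadsto_a(t,\sigma_{\le c(a)},d)$ if both triples are points and $t\sim_as$. Unlike in (Bel), we allow $d(a)<c(a)$. So $\leadsto_a$ can reach moments at which $a$ had not yet read what she has read now.

\begin{lemma}[Looking back]\label{lem.back}
For all $a$ and $\psi$ there is a formula $\f{back}_a\psi$ that holds at a point iff $\psi$ holds at some $\leadsto_a$-successor of it.
\end{lemma}
\begin{proof}
Choose $b\neq a$. Write $\dia{!\chi}$ for $\dia{\f{all}\vee\chi}\dia A$. This action can be executed at every complete point, and leads to a complete point. Put
\[\f{back}_a\psi:=\hat B_a\psi\ \vee\ \hat B_a\big(\f{all}\wedge\dia{!\psi}\dia{!\dia{aab}\top}\hat B_a\dia{bb}\top\big).\]
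Evaluate this at $(s,\sigma,c)$, and let $n=c(a)$ and $\rho=\sigma_{\le n}$. The first disjunct takes care of the successors with $d(a)=n$.

In the second disjunct we move to a point $(t,\rho,\cut n)$ with $t\sim_as$. By (P), $t=s$ is a possible choice. The two announcements extend $\rho$ to sequences $\rho_1$ and $\rho_2$ of lengths $n+1$ and $n+2$. For every state $u$, the following are equivalent:
\begin{enumerate}
\item $\psi$ holds at some point $(u,\rho,d)$ with $d(a)\le n-1$;
\item some $(u,d)\in C(\rho_1)$ has $d(a)\le n-1$ and $d(b)\le n$;
\item some $(u,d)\in C(\rho_2)$ has $d(a)=n+2$ and $d(b)\le n$.
\end{enumerate}
Indeed, the cuts in (2) are those of $C(\rho_1)$ that satisfy $\dia{aab}\top$. The disjunct $\f{all}$ of the first announcement only contributes cuts with $d(a)\geq n$, and that of the second only cuts with $d(b)\geq n+1$. Finally, $\hat B_a\dia{bb}\top$ holds at $(t,\rho_2,\cut{n+2})$ iff (3) holds for some $u\in[t]_a=[s]_a$.
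\end{proof}

\begin{lemma}[Recall]\label{lem.recall}
For all $\phi$ and $n$ there is a formula $\phi^{(n)}$ that holds at a point $(s,\sigma,c)$ with $|\sigma|=n$ iff $\phi$ is initially true at $s$.
\end{lemma}
\begin{proof}
First let $\phi=\hat B_a\psi$. By (P), the formula $\f{init}:=[a]\bot\wedge\neg\f{back}_a\dia a\top$ holds exactly at the initial points. Also by (P), from a point with $c(a)=k\geq1$ there is a $\leadsto_a$-step that keeps the state and leads to the cut $\cut{k-1}$. From a point with state $s$ and $c(a)=0$, the successors are the $(t,\epsilon,\cut0)$ with $t\sim_as$. No step leaves $[s]_a$. So the initial points that can be reached from $(s,\sigma,c)$ in $n+1$ steps are exactly those with a state in $[s]_a$. We may take $\phi^{(n)}=(\f{back}_a)^{n+1}(\f{init}\wedge\psi)$.

For atoms take $p^{(n)}=p$. It remains to show that every formula is initially equivalent to a Boolean combination of atoms and formulas $\hat B_a\psi$. For every history $\alpha$ we define such a combination $\theta(\alpha,\phi)$ that is initially equivalent to $\dia\alpha\phi$ wherever $\dia\alpha\top$ is initially true. The map $\theta(\alpha,\cdot)$ fixes atoms and $\bot$, and commutes with $\neg$ and $\vee$. Further,
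\begin{align*}
\theta(\alpha,[a]\psi)&=\theta(\alpha a,\psi)\text{ if $\alpha a$ is a history, and $\top$ otherwise},\\
\theta(\alpha,[\chi]\psi)&=\theta(\alpha,\chi)\to\theta(\alpha\chi,\psi),\\
\theta(\alpha,K_a\psi)&=\hat B_a\dia\alpha K_a\psi .
\end{align*}
Correctness follows by induction on $\phi$. The last clause is correct by (Loc) and the reflexivity of $\sim_a$. Now take $\alpha=\epsilon$.
\end{proof}

\begin{lemma}[Possible contents]\label{lem.contents}
For every $\sigma$, the sets $\sem\phi_\sigma$ with $\phi\in\lang$ are exactly the $\Def(I)$-measurable subsets of $C(\sigma)$.
\end{lemma}
\begin{proof}
Fix a cut $c$. By (H), $(s,c)\in\sem\phi_\sigma$ iff $\bigvee_\alpha\dia\alpha\phi$ is initially true at $s$, where $\alpha$ ranges over the finitely many histories with $\alpha\proj=\sigma$ and $f^\alpha=c$. So $\sem\phi_\sigma$ is measurable.

Conversely, let $n=|\sigma|$, and for each $c\le\cut n$ let $\phi_c$ initially define $U_c$. Then $C(\sigma)\cap\bigcup_c(U_c\times\{c\})$ is defined at $\sigma$ by
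\[\bigvee_{c\le\cut n}\Big(\phi_c^{(n)}\wedge\bigwedge_{a\in A}\f{lag}_a^{\,n-c(a)}\Big).\qedhere\]
\end{proof}

\begin{theorem}[Solutions are algebras]\label{thm.algebra}
On every model, $I\mapsto\Def(I)$ is a bijection from the solutions onto the algebras $\B$ that satisfy $\Def(I_\B)=\B$. Its inverse is $\B\mapsto I_\B$.
\end{theorem}
\begin{proof}
Let $I$ be an interpretation and $\B=\Def(I)$. Define traces by $T(\epsilon)=\epsilon$ and $T(\sigma\phi)=T(\sigma)\sem\phi_\sigma$. Then $C(T(\sigma))=C(\sigma)$, and Lemma~\ref{lem.contents} gives:
\begin{equation}\label{eq.onto}
\text{$T$ maps the extensions of $\sigma$ onto the $\B$-extensions of $T(\sigma)$.}
\end{equation}

Suppose that $I$ is a solution. We show by induction on $\phi$, for all points at once, that $s,\sigma,c\models\phi$ iff $s,T(\sigma),c\models_\B\phi$. The case $K_a\psi$ follows from (Know) and \eqref{eq.onto}. In the case $[\chi]\psi$, the hypothesis for $\chi$ gives $T(\sigma\chi)=T(\sigma)\sem\chi_{T(\sigma)}$, and we apply the hypothesis for $\psi$ at $\sigma\chi$. The other cases are immediate. It follows that $T(\sigma)=\overline\sigma$ and $I=I_\B$. In particular, $\Def(I_\B)=\B$.

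Conversely, suppose that $\Def(I_\B)=\B$. For $I=I_\B$ we have $T(\sigma)=\overline\sigma$. Then \eqref{eq.onto} turns the clause for $K_a$ in $\models_\B$ into (Know).
\end{proof}

\subsection{Existence and uniqueness}

\begin{lemma}\label{lem.local}
Let $M$ be image-finite. If $\B$ and $\B'$ induce the same algebra on every finite set of states, then $\models_\B$ and $\models_{\B'}$ coincide.
\end{lemma}
\begin{proof}
Say that traces $x,x'$ of equal length \emph{agree on} $U\subseteq W$ if corresponding letters contain the same pairs with a state in $U$. Then so do $C(x)$ and $C(x')$. If $U$ is finite, then every $\B$-extension of $x$ agrees on $U$ with some $\B'$-extension of $x'$, and vice versa.

Let $U_r(s)$ be the finite set of states within $r$ steps of $s$. We show by induction on $\phi$ that if $x$ and $x'$ agree on $U_{|\phi|}(s)$, then $s,x,c\models_\B\phi$ iff $s,x',c\models_{\B'}\phi$. For $K_a\psi$, match the extensions on $U_{|\psi|+1}(s)$, which contains $U_{|\psi|}(t)$ for all $t\sim_as$. For $[\chi]\psi$, the hypothesis for $\chi$ applies at every state of $U_{|\psi|}(s)$. So the two traces extended by the contents of $\chi$ agree on $U_{|\psi|}(s)$, and the hypothesis for $\psi$ applies. The other cases are immediate. Now take $x=x'$.
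\end{proof}

\begin{theorem}[Existence and uniqueness]\label{thm.exist}
On every image-finite model the canonical interpretation is a solution, and it is the only invariant solution. If no two distinct states are bisimilar, it is the only solution.
\end{theorem}
\begin{proof}
Let $I$ be any interpretation with $\Def(I)\subseteq\Z$. As $B_a$ is initially the Kripke box, $\Def(I)$ contains all modally definable sets. By the Hennessy--Milner theorem \cite{BRV}, any two non-bisimilar states of an image-finite model are separated by a modal formula. So $\Def(I)$ and $\Z$ induce the same algebra on every finite set, and Lemma~\ref{lem.local} gives
\[I_{\Def(I)}=I_\Z .\]

By Corollary~\ref{cor.bisim} this applies to $I=I_\Z$. For $\B=\Def(I_\Z)$ we obtain $I_\B=I_\Z$ and thus $\Def(I_\B)=\B$. By Theorem~\ref{thm.algebra}, $I_\Z$ is a solution, and it is invariant. If $I$ is any invariant solution, then $\Def(I)\subseteq\Z$, so $I=I_{\Def(I)}=I_\Z$. If bisimilarity is the identity, every solution is invariant.
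\end{proof}
On image-finite models we may therefore speak of the \emph{canonical solution}.

\subsection{When the circle is vicious}

Let $a\neq b$ and suppose that $\sim_a$ is the identity. A message can then mark some states, by allowing $b$ to lag behind only in those states. Agent $a$ can read the mark. Put
\[\f{mark}:=\hat B_a\dia{bb}\top,\qquad\f{split}_b:=\Diamond_b(\f{mark}\wedge\hat S_b\neg\f{mark}).\]

\begin{lemma}\label{lem.split}
Let $\sim_a$ be the identity, let $s\in U\in\B$, and let $x$ be the trace with the single letter $U\times\{\cut0\}$. Then $s,x,\cut1\models_\B\f{split}_b$ iff some member of $\B$ contains some but not all of the states in $U\cap[s]_b$.
\end{lemma}
\begin{proof}
We have $C(x)=U\times\{0,1\}^A$. Let $X\subseteq C(x)$ be measurable. Then $\f{mark}$ holds at $(t,xX,\cut2)$ iff $(t,c)\in X$ for some $c$ with $c(b)=0$. These states $t$ form a member of $\B$, which proves the direction from left to right. Conversely, given $Y\in\B$, the measurable set $(U\times\{\cut1\})\cup((U\cap Y)\times\{\cut0\})$ keeps all states of $U$ and marks exactly those in $Y$.
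\end{proof}

\begin{theorem}[No solution]\label{thm.none}
Let $W=\N\cup\{\infty\}$ and $V(p_i)=\{i\}$. Let $\sim_b$ be the universal relation, and let all other relations be the identity. This model has no solution.
\end{theorem}
\begin{proof}
Otherwise, by Theorem~\ref{thm.algebra}, there is an algebra $\B$ with $\Def(I_\B)=\B$. It contains $\{i\}$ for all $i\in\N$. By Lemma~\ref{lem.split} and Section~\ref{sec.derived}, $\Diamond_a\neg\f{split}_b$ is initially true at $s$ iff $s$ belongs to a minimal nonempty member of $\B$. This is the case for every $s\in\N$.

Suppose that $\{\infty\}\notin\B$. Then every member of $\B$ that contains $\infty$ properly contains some $\{i\}$. So $\neg\Diamond_a\neg\f{split}_b$ initially defines $\{\infty\}$, contradicting $\Def(I_\B)=\B$.

Hence $\{\infty\}\in\B$, and some formula $\phi$ initially defines $\{\infty\}$. Choose $i$ such that $p_i$ does not occur in $\phi$, and let $\pi$ exchange $i$ and $\infty$. Then $\pi$ preserves the relations and the atoms of $\phi$. It also preserves $\B$, because $\B$ contains $\{i\}$ and $\{\infty\}$. By Lemma~\ref{lem.morphism}, $\phi$ is initially true at $i$. This is a contradiction.
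\end{proof}
The argument is a relative of the Berry and K\"onig paradoxes of definability. If no message identifies the state $\infty$, then saying so identifies it. Theorem~\ref{thm.none} rules out every solution, invariant or not.

\begin{proposition}[Several solutions]\label{prop.two}
If $|A|\geq3$, there is a model with three states that has more than one solution.
\end{proposition}
\begin{proof}
Let $a,b,b'$ be distinct. Let $W=\{1,2,3\}$, with all atoms false everywhere. The only information sets that are not singletons are $\{1,2\}$ for $b$ and $\{2,3\}$ for $b'$. All states are bisimilar, so the canonical solution has the algebra $\{\emptyset,W\}$. Now let $\B=\mathcal P(W)$. By Lemma~\ref{lem.split}, $\dia\top\dia A\f{split}_b$ initially defines $\{1,2\}$ in $I_\B$, and $\dia\top\dia A\f{split}_{b'}$ defines $\{2,3\}$. So $\Def(I_\B)=\B$, and $I_\B$ is a second solution.
\end{proof}

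\section{Model checking}\label{sec.mc}

The \emph{model checking problem} asks, for a finite model $M$, a state $s$ and a formula $\phi_0$, whether $s,\epsilon\models\phi_0$ in the canonical solution. Truth after a history $\alpha$ that agrees with $s$ is the special case $\dia\alpha\phi_0$.

\begin{theorem}[Model checking]\label{thm.mc}
The model checking problem is \EXPSPACE-complete. The upper bound holds even if $A$ is part of the input. The lower bound holds for every fixed $A$ with $|A|\geq2$, on the model with one state, for formulas without atoms and without announcement modalities.
\end{theorem}

By Lemma~\ref{lem.morphism} we may replace $M$ by its bisimulation contraction, which can be computed in polynomial time. So in this section we evaluate on traces with $\B=\mathcal P(W)$, and we drop the subscript. Every subset of $C(x)$ is then a possible next letter.

\subsection{Summaries of traces}

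The sets $C(x)$ grow with the length of $x$, and $K_a$ ranges over traces of every length. We retain only a few positions of a trace. Since $C(x)$ is closed upwards, an agent can always be moved forward to the last position that looks like her present one. Explicit announcements force us to iterate this choice.

Let $\ell=|\phi_0|$, let $k\le\ell$, and let $x$ be a trace of length $n$.
\begin{itemize}
\item The \emph{$k$-colour} of $x$ is the set of pairs $(s,K_a\psi)$ such that $K_a\psi$ is a subformula of $\phi_0$ of size at most $k$, and $\psi$ holds at all points $(t,y,d)$ where $t\sim_as$, $y$ extends $x$ and $d(a)=n$. For these subformulas, $s,x,c\models K_a\psi$ iff $(s,K_a\psi)$ is in the $k$-colour of $x_{\le c(a)}$.
\item The \emph{$k$-window} of a position $i\in[0,n]$ is the sequence of the $k$-colours of the prefixes $x_{\le i},\dots,x_{\le\min(i+k,n)}$. It is \emph{full} if it has length $k+1$. For $k\geq1$, the $k$-window determines the $(k-1)$-window.
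\item We put $F_0(x)=\{n\}$. For $k\geq1$, the set $F_k(x)$ consists of the positions $j$ that have a \emph{witness} $i\in F_{k-1}(x)$, meaning that $j\le i$ and no position in $(j,i]$ has the same $k$-window as $j$.
\end{itemize}
Clearly $F_{k-1}(x)\subseteq F_k(x)$. There are at most $N=(\ell+1)2^{|W|\ell(\ell+1)}$ different $k$-windows, so $|F_k(x)|\le N^k$. A position that has been discarded is never needed again:

\begin{lemma}\label{lem.forget}
If $|x|=n$, then $F_k(xX)\subseteq F_k(x)\cup\{n+1\}$.
\end{lemma}
\begin{proof}
Two distinct positions with the same $k$-window in $x$ both have full windows. So they still have the same $k$-window in $xX$. Now use induction on $k$; the case $k=0$ is clear. Let $j\le n$ belong to $F_k(xX)$, with witness $i$. By the induction hypothesis, $\min(i,n)\in F_{k-1}(x)$. By the first remark, $\min(i,n)$ is a witness for $j$ in $x$.
\end{proof}

\begin{definition}[Summary and shadow]
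Let $F_k(x)\subseteq G\subseteq[0,n]$. The \emph{$k$-summary of $x$ on $G$} is the linear order $G$, labelled with the $k$-windows, together with the relation $C(x)\cap(W\times G^A)$. It is taken up to isomorphism, so the numerical values of positions are not stored. The \emph{shadow} on $G$ of a set $X\subseteq C(x)$ is $(\up_nX)\cap(W\times G^A)$.
\end{definition}
The sets $F_0(x),\dots,F_k(x)$ can be located in a $k$-summary. Indeed, for $1\le h\le k$ and $i\in F_{h-1}(x)$, the last position up to $i$ with a given $h$-window lies in $G$, so it can be found by searching $G$ only. We can thus prune a summary to any smaller set that contains $F_k(x)$, and we can pass to a $(k-1)$-summary.

\begin{lemma}\label{lem.summary}
Let $k\le\ell$ and $|G|\le N^\ell+1$. Given the $k$-summary on $G$ of a trace $x$ of length $n$, the following can be done in space exponential in a polynomial of $|W|+|A|+\ell$.
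\begin{enumerate}
\item Given the shadow on $G$ of $X\subseteq C(x)$, compute the $k$-summary of $xX$ on $G\cup\{n+1\}$.
\item Given a subformula $\phi$ of $\phi_0$ with $|\phi|\le k$, and given the state $s$ and the $k$-windows of the positions $c(a)$, $a\in A$, of some point $(s,x,c)$, decide whether $s,x,c\models\phi$.
\item If $k<\ell$, compute the $(k+1)$-colour of $x$.
\end{enumerate}
\end{lemma}
The proof is in the Appendix. Note that the positions $c(a)$ in item 2 need not lie in $G$.

The upper bound of Theorem~\ref{thm.mc} follows. The $k$-summary of the empty trace is determined by its $k$-colour, and the $0$-colour is empty. So $\ell$ applications of item 3 give the $\ell$-summary of the empty trace, and item 2 evaluates $\phi_0$.

\subsection{Hardness without facts}

With one state there is no uncertainty about facts. A trace still stores a word: its $i$-th letter records whether $b$, having read $i$ messages, considers it possible that $a$ has read at most $i-2$. Agent $a$ can inspect this word through her uncertainty about the position of $b$.

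\begin{proposition}\label{prop.hard}
On the model with one state, model checking is \EXPSPACE-hard for formulas built from $\bot$, the Boolean connectives, $K_a$, $K_b$, $[a]$ and $[b]$, where $a\neq b$.
\end{proposition}
The proof is in the Appendix. It completes the proof of Theorem~\ref{thm.mc}.

\section{Satisfiability}\label{sec.sat}

A finite model whose states have pairwise different valuations has exactly one solution, by Theorem~\ref{thm.exist}. Call a class $\mathcal K$ of pairs (model, solution) \emph{admissible} if it contains all these models with their solutions. Examples are the class of all pairs, and the classes of finite and of image-finite models with their canonical solutions. Satisfiability and validity in $\mathcal K$ refer to the empty history.

\begin{theorem}[Undecidability]\label{thm.sat}
Satisfiability in every admissible class $\mathcal K$ is undecidable. If all models in $\mathcal K$ are finite, then its validities are not recursively enumerable.
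\end{theorem}

We follow the idea of \cite{FD08,ADF} and enforce a grid by quantifying over announcements. A \emph{domino system} is a finite set $T$ with relations $H_1,H_2\subseteq T^2$ for horizontal and vertical neighbours. The systems that do not tile $\N^2$ and the systems that tile some finite torus form recursively inseparable sets \cite{GK}.

Fix agents $a\neq b$. Take six satisfiable and pairwise incompatible Boolean formulas $\f{hub}$, $\f{lamp}$, $\f{out}_1$, $\f{out}_2$, $\f{in}_1$, $\f{in}_2$ over three atoms, and a further atom $q_t$ for each $t\in T$. For $k=1,2$ put
\[\f{lit}:=\hat S_b\f{lamp},\qquad\tau_t:=S_bq_t,\qquad D_k\phi:=\hat S_b(\f{out}_k\wedge\hat S_a(\f{in}_k\wedge\hat S_b(\f{hub}\wedge\phi))),\]
and let $\bar D_k=\neg D_k\neg$. Let $\theta_1$ say that exactly one $\tau_t$ holds and that
\[\f{lit}\wedge\bigwedge_{k}\Big(D_k\top\wedge\bar D_k\f{lit}\wedge\bigwedge_{(t,t')\notin H_k}\neg(\tau_t\wedge D_k\tau_{t'})\Big).\]
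For any formula $\chi$, let $\theta_2(\chi)$ be
\[\bigwedge_k\big(D_k\chi\to\hat S_a(\f{hub}\wedge\chi)\big)\ \wedge\ \bigwedge_k\big(D_k\chi\to\bar D_k\chi\big)\ \wedge\ \big(D_1D_2\chi\to\bar D_2\bar D_1\chi\big).\]
Finally, let $\Theta:=\f{hub}\wedge S_a(\f{hub}\to\theta_1)\wedge\Box_a(\f{hub}\to\theta_2(\f{lit}))$.

\begin{lemma}\label{lem.torus}
If the system tiles a finite torus, then $\Theta$ is satisfiable in every admissible class.
\end{lemma}
\begin{proof}
For each cell take six states, one for each of the six Boolean formulas. They form an information set of $b$, and they satisfy $q_t$ just for the tile $t$ of the cell. For $a$, all hubs form one information set, the $\f{out}_k$-state of a cell forms one with the $\f{in}_k$-state of the next cell in direction $k$, and the lamps are singletons. Other agents have the identity relation. Use fresh atoms to make all valuations different.

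Initially $\theta_1$ holds at all hubs. In every submodel, $D_k$ leads from a hub to at most one state, the hub of the next cell in direction $k$. Likewise $D_1D_2$ and $D_2D_1$ can only lead to one and the same hub. So $\theta_2(\f{lit})$ holds at all hubs of every submodel. By Section~\ref{sec.derived}, $\Theta$ is initially true at every hub.
\end{proof}

\begin{lemma}\label{lem.grid}
If $\Theta$ is initially true at a state $s_0$ in some solution on some model, then the system tiles $\N^2$. If the model is finite, then the system tiles a finite torus.
\end{lemma}
\begin{proof}
Let $\Gamma$ be generated from $\top$, $\f{lit}$ and the $\tau_t$ by the Boolean connectives, $D_1$ and $D_2$. The initial truth value of a member of $\Gamma$ is constant on each information set of $b$. Call a formula \emph{global} if it is initially true at all hubs in $[s_0]_a$. Thus $\theta_1$ is global.

Let $\chi\in\Gamma$, and consider the announcement $\f{lamp}\to\chi$, received by everybody. It removes only lamps, so it does not change the paths followed by $D_1$ and $D_2$. Afterwards $\f{lit}$ holds at a surviving state iff $\f{lit}\wedge\chi$ was initially true there. The last conjunct of $\Theta$ therefore shows that $\theta_2(\f{lit}\wedge\chi)$ is global.

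Suppose that $\chi\in\Gamma$ is global. By the first conjunct of $\theta_2(\f{lit}\wedge\neg\chi)$, the formula $\neg D_k(\f{lit}\wedge\neg\chi)$ is global. So is $\bar D_k\f{lit}$, and hence so is $\bar D_k\chi$. It follows that $D_1$ and $D_2$ act on the Boolean algebra $\mathcal G$ of $\Gamma$ modulo global equivalence.

In $\mathcal G$ we have $\f{lit}=\top$. So $D_k\chi\le\bar D_k\chi$ and $D_1D_2\chi\le\bar D_2\bar D_1\chi$ for all $\chi$. Since $D_k\top=\top$, we get $D_k=\bar D_k$, and $D_k$ is a Boolean endomorphism. The second inequality, applied to $\chi$ and to $\neg\chi$, gives $D_1D_2=D_2D_1$.

Place at $(i,j)$ the unique tile $t$ such that $D_1^iD_2^j\tau_t$ is initially true at $s_0$. Applying $D_1^iD_2^j$ to $\theta_1$ shows that this is a tiling. If the model is finite, then so is $\mathcal G$. There are then $e\geq0$ and $r\geq1$ with $D_k^{e+r}=D_k^e$ for $k=1,2$. The square $[e,e+r)^2$ gives a tiling of a torus.
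\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.sat}]
By Lemmas~\ref{lem.torus} and~\ref{lem.grid}, a decision procedure for $\mathcal K$ would separate the two inseparable sets. If all models in $\mathcal K$ are finite, then $\neg\Theta$ is valid iff the system tiles no finite torus. The set of systems that tile a finite torus is recursively enumerable and, by inseparability, undecidable. So its complement is not recursively enumerable.
\end{proof}

\section{Comparison to other semantics}\label{sec.comparison}

\subsection{Knowledge and belief}

By (Bel), the operator $B_a$ has the semantics of belief from \cite{AA}. So every solution contains $AA$, on that model, as a fragment, and knowledge and belief are available in one language. In every solution $K_a$ is interpreted by an equivalence relation on points, and so satisfies the $\mathcal S5$ laws after every history that agrees with the state.

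It is argued in \cite[Section~5.2]{AA} that, for Boolean $\phi$, an agent cannot know that another agent is ignorant whether $\phi$. The same is conjectured there for arbitrary $\phi$. The conjecture can now be tested, and it fails.

\begin{proposition}[Knowledge of ignorance]
Consider the model with one $p$-state and one $\neg p$-state that no agent can distinguish. Let $a\neq b$ and $\phi=K_ap\vee K_a\neg p$. In the unique solution, $K_a\neg(K_b\phi\vee K_b\neg\phi)$ is initially true.
\end{proposition}
\begin{proof}
Take any point $(t,\tau,d)$ with $d(a)=0$. There $a$ considers both initial points possible. So $\phi$ is false, and hence so is $K_b\phi$. Agent $b$ considers it possible that the value of $p$ at $t$ has been announced after $\tau$, and that $a$ has read everything. At that point $\phi$ is true, so $K_b\neg\phi$ is false as well.
\end{proof}

\subsection{Asynchronous broadcast logic}

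Points and the relation in (Know) are those of \cite{KMS}. That paper also allows arbitrary accessibility relations, and protocols that restrict the possible announcements. We use equivalence relations and no protocol, so our results do not subsume theirs. They show, among other things, that model checking is \textsc{Pspace}-complete when all announced formulas are Boolean. In Proposition~\ref{prop.hard} there are no informative Boolean messages at all, and the complexity comes entirely from messages about delivery.

\subsection{Quantifying over announcements}

Arbitrary public announcement logic \cite{APAL} avoids a similar circle by quantifying only over quantifier-free announcements. In \cite{FAPAL} the quantifier ranges over all announcements, in a language with a hierarchy of auxiliary operators. The logic of \cite{AAA} adds a quantifier over histories to the belief semantics. In our setting the quantifier is part of knowledge itself, and on image-finite models the circular clause holds as written, without any addition to the language.

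Knowledge-based programs are also defined by circular equations, and may have no, one or several implementations \cite{FHMV}. There the equation depends on a chosen program, whereas here it is the truth definition of the logic. Letting a quantifier range over an algebra of sets is a standard device for propositional quantifiers \cite{Fine}. The content of Theorem~\ref{thm.algebra} is that every solution has this form, with one algebra for all histories. The sets $F_k$ adapt the last appearance records of \cite{GH}, and their iteration resembles the rankers of \cite{WI}.

\section{Conclusions and further research}

On $\mathcal S5$ models with at least two agents, asynchronous knowledge with unrestricted truthful announcements has exactly one invariant semantics whenever the information sets are finite. No semantics satisfies the clauses on all models. On finite models the invariant semantics has an \EXPSPACE-complete model checking problem, and its validities have no recursive axiomatization.

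The model of Theorem~\ref{thm.none} uses infinitely many atoms, and we do not know whether a countable model with finitely many atoms can lack a solution. We also do not know whether Proposition~\ref{prop.two} holds for two agents. Lemma~\ref{lem.back} needs a second agent and messages about delivery, so the single-agent case and restricted protocols require other arguments. Finally, one may ask for an infinitary axiomatization of the canonical interpretation, in the style of \cite{BDL}.

\section*{Appendix: proof details}

\subsection*{Proof of Lemma~\ref{lem.summary}}

We construct algorithms $(1)_k$, $(2)_k$ and $(3)_k$ for the three items, in this order, by induction on $k$. Summaries are pruned before they are passed to level $k-1$.

\medskip\noindent\textbf{Item 1.} By Lemma~\ref{lem.forget}, $G\cup\{n+1\}$ contains $F_k(xX)$. For a cut $d$ with values in this set, $(s,d)\in C(xX)$ iff $(s,\min(d,\cut n))$ is in the shadow of $X$. Here the minimum is pointwise, and we use that $n\in G$.

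For the labels we need the $k$-colour of $xX$. If $k=0$, it is empty. Otherwise, restrict the summary and the shadow to $F_{k-1}(x)$, and apply $(1)_{k-1}$ and then $(3)_{k-1}$. Append the resulting colour to every window that is not full. The window of $n+1$ consists of this colour alone.

\medskip\noindent\textbf{Item 2.} There is nothing to do for $k=0$, so let $k\geq1$. Atoms and $\bot$ are immediate, and Boolean connectives are handled by $(2)_{k-1}$.

\emph{Case $K_a\psi$.} The answer is recorded in the first colour of the window of $c(a)$.

\emph{Case $[a]\psi$.} If the window of $c(a)$ has length one, then $c(a)=n$ and the formula is true. Otherwise, deleting its first entry and passing to $(k-1)$-colours gives the $(k-1)$-window of $c(a)+1$. Apply $(2)_{k-1}$ to $\psi$.

\emph{Case $[\chi]\psi$.} Evaluate $\chi$ by $(2)_{k-1}$. If it is false, we are done. Otherwise let $X=\sem\chi_x$. We claim that for every state $t$ and every $d\in F_{k-1}(x)^A$,
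\[(t,d)\in\up_nX\quad\text{iff}\quad(t,e)\in X\text{ for some }e\le d\text{ with }e\in F_k(x)^A.\]
The direction from right to left is trivial. For the other, let $(t,e')\in X$ with $e'\le d$. For each agent $b$, let $e(b)$ be the last position up to $d(b)$ that has the same $k$-window as $e'(b)$. Then $e(b)\in F_k(x)$ and $e'\le e\le d$. Since $C(x)$ is closed upwards, $(t,e)\in C(x)$. By $(2)_{k-1}$, the truth of $\chi$ on $x$ depends only on the state and the windows. So $(t,e)\in X$, which proves the claim.

The right-hand side of the claim can be checked on the $k$-summary with $(2)_{k-1}$. This gives the shadow of $X$ on $F_{k-1}(x)$, and $(1)_{k-1}$ gives a $(k-1)$-summary of $xX$. Its last label is the $(k-1)$-colour of $xX$. Appending this colour to those $(k-1)$-windows of the $c(b)$ that are not full yields their windows in $xX$. Now $(2)_{k-1}$ evaluates $\psi$ at $(s,xX,c)$.

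\medskip\noindent\textbf{Item 3.} The $1$-colour is empty, so let $k\geq1$. Let $s$ be a state, and let $K_a\psi$ be a subformula with $|\psi|\le k$. We have to decide whether $\psi$ is false at some point $(t,y,d)$ where $t\sim_as$, $y$ extends $x$ and $d(a)=n$.

Represent an extension $y$ of $x$ by its $k$-summary on $F_k(y)\cup\{n\}$, with the position $n$ marked. A \emph{step} from such a representation chooses a subset of the stored part of $C(y)$, computes its shadow, applies $(1)_k$, and prunes the result, keeping the marked position. Each step corresponds to an actual extension, namely by the chosen subset. Conversely, the shadow of an arbitrary $Y\subseteq C(y)$ is a subset of the stored part of $C(y)$, and it is its own shadow. So the representations reachable from that of $x$ are exactly those of the extensions of $x$.

Call a representation \emph{bad} if it stores a pair $(t,d)$ such that $t\sim_as$, $d(a)$ is the marked position, and $\psi$ is false there according to $(2)_k$. A reachable bad representation yields a point as required. Conversely, let $(t,y,d)$ be such a point. For each $b\neq a$, replace $d(b)$ by the last position of $y$ with the same $k$-window. This position lies in $F_k(y)$, with witness $|y|$. The result is a point, by upward closure, and it still falsifies $\psi$, by $(2)_k$. So the representation of $y$ is bad. It thus suffices to decide whether a bad representation is reachable.

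\medskip\noindent\textbf{Space.} All summaries that occur have at most $N^\ell+2$ positions. So they can be stored in $Q$ bits, where $Q$ is exponential in a polynomial of $|W|+|A|+\ell$. Savitch's algorithm \cite{Savitch} decides the reachability problem of item 3 in space $O(Q^2)$, plus the space for one call of $(1)_k$ or $(2)_k$. It also inspects strings that represent no trace. On these the subroutines may return anything, and are stopped if they exceed their bounds. This is harmless, since such strings are not reachable. Items 1 and 2 need space polynomial in $Q$, plus the space for one call at level $k-1$. Calls are nested to depth $O(\ell)$, so the total space is polynomial in $Q$ and $\ell$. \qed

\subsection*{Proof of Proposition~\ref{prop.hard}}

We reduce from the corridor tiling problem of exponential width, which is \EXPSPACE-complete \cite{vEB}. An instance consists of a domino system $(T,H_1,H_2)$, tiles $t_0,t_1$, and a number $m$ in unary. It asks whether some rectangle with $2^m$ columns and at least one row can be tiled with $t_0$ in the first cell of the first row and $t_1$ in the last cell of the last row.

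We omit the state. Our formulas mention only the agents $a$ and $b$, so their truth does not depend on the positions of other agents.

\medskip\noindent\textbf{Traces as words.} For a trace $x$ with $C(x)\neq\emptyset$, let $\mu_b(x)$ be the least value of $c(b)$ for $c\in C(x)$, and define $\mu_a(x)$ likewise. These numbers do not decrease when the trace is extended. At a point where $a$ has read all of $x$, the operator $B_a$ lets the position of $b$ range over exactly $[\mu_b(x),|x|]$.

Let $w(x)=w_1\dots w_{|x|}$ be the binary word with $w_i=1$ iff $\mu_a(x_{\le i})\le i-2$. The word of a prefix of $x$ is the corresponding prefix of $w(x)$. The formula
\[\beta_j:=\dia{b^j}\hat B_b\dia{aa}\top\qquad(j\geq1)\]
holds at $(x,c)$ iff $c(b)+j\le|x|$ and $w_{c(b)+j}=1$.

Every binary word $w$ with $w_1=0$ is $w(x)$ for some $x$ with $\mu_b(x)=0$. Indeed, let the $i$-th letter of $x$ be $\{c_i\}$, where $c_i(a)=i-1-w_i$ and all other values are $0$. This is a trace, since $c_1=\cut0$ and $c_{i-1}\le c_i\le\cut{i-1}$ for $i\geq2$. It satisfies $\mu_a(x_{\le i})=i-1-w_i$.

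\medskip\noindent\textbf{Blocks.} Describe a cell by $r=m+|T|$ bits $u_1\dots u_r$: its column number in binary, followed by the characteristic vector of its tile. Its \emph{block} is the word $011\,0u_1\,0u_2\cdots0u_r$, of length $L=2r+3$. In a concatenation of blocks, the factor $11$ occurs only in the headers $011$. So a block can only be read from a position that is a multiple of $L$.

Boolean combinations of polynomial size of the formulas $\beta_j$ and $\dia{b^j}\top$, with $j\le2L$, express the following properties of the bits after the position of $b$.
\begin{description}
\item[$\f{block}$:] The next $L$ bits exist and form a block.
\item[$\f{first}$:] They form the block with column $0$ and tile $t_0$.
\item[$\f{next}$:] Either they form the block with column $2^m-1$ and tile $t_1$, and the word ends there; or they are followed by a block whose column is one higher modulo $2^m$, and the two tiles are related by $H_1$ unless the new column is $0$.
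\end{description}

\noindent\textbf{Vertical neighbours.} Put
\begin{align*}
\f{ext}\,\psi&:=\hat K_b(\f{lag}_a^0\wedge\f{lag}_b^1\wedge\psi),\\
\beta_j^*&:=\hat B_a(\f{lag}_b^{L+1}\wedge\beta_j),\\
\f{same}&:=\f{block}\wedge\dia{b^{L+2}}\top\wedge\textstyle\bigwedge_{j}(\beta_j\leftrightarrow\beta_j^*),
\end{align*}
where the last conjunction ranges over the offsets of the column bits in a block. Let $\f{fit}$ say that the tile given by the $\beta_j$ and the tile given by the $\beta_j^*$ form a pair in $H_2$. Finally, put
\[\f{vert}:=\f{ext}\,\hat B_a\f{same}\ \to\ \f{ext}\big(\hat B_a\f{same}\wedge B_a(\f{same}\to\f{fit})\big).\]

Suppose that $\mu_b(x)=0$, that $w(x)$ is a concatenation of blocks, and that $b$ is at the end $i$ of one of them. Call it the current block. We claim that $\f{vert}$ holds iff either no earlier block has the same column, or the tile of the last such block and the current tile form a pair in $H_2$.

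The operator $\f{ext}$ ranges over the traces $y=x_{\le i}Y$ with $Y\neq\emptyset$, with $a$ at position $i+1$. As $\mu_b(x_{\le i})=0$, the number $z=\mu_b(y)$ can take every value in $[0,i]$. The operator $B_a$ then moves $b$ over $[z,i+1]$. The conjunct $\dia{b^{L+2}}\top$ of $\f{same}$ restricts $b$ to positions below $i-L$. If such a position is available, then so is $i-L$, and the $\beta_j^*$ read the current block. So $\f{same}$ holds exactly at the starts, in $[z,i-L)$, of blocks with the current column.

If there is no earlier block with this column, the antecedent of $\f{vert}$ is false. Otherwise it is true, by the choice $z=0$. Any choice of $z$ that satisfies $\hat B_a\f{same}$ includes the last such block, and choosing its start for $z$ includes no other. This proves the claim.

\medskip\noindent\textbf{The reduction.} Consider the formula
\[\Phi:=\hat K_b\Big([a]\bot\wedge\f{first}\wedge B_a\big(\f{block}\to\f{next}\wedge\dia{b^L}\f{vert}\big)\Big),\]
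which can be computed in polynomial time. At the initial point, $\hat K_b([a]\bot\wedge\cdots)$ ranges over all traces $x$ with $\mu_b(x)=0$, with $b$ at position $0$ and $a$ at the end. The operator $B_a$ then visits every position of $b$.

If $\Phi$ is true, then $\f{first}$ and $\f{next}$ force $w(x)$ to list the cells of a rectangle row by row, with the required corner tiles and respecting $H_1$. By the claim, it also respects $H_2$. Conversely, the word listing the cells of a tiling begins with $0$. It is therefore $w(x)$ for some $x$ with $\mu_b(x)=0$, and this trace witnesses $\Phi$. \qed

\end{document}
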